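# A Tight SETH Lower Bound for Two-Phase Total Variation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the region parameters of a two-phase segmentation model are unknown, one of them can be removed from the search by thresholding the solution of a convex problem. This was shown by Strandmark, Kahl and Overgaard. For an image with $n$ pixels and $d$ channels, their reduction leads to an algorithm that finds the minimum energy to within $1/n$ in time $n^{d+1+o(1)}$.

We prove that, under the Strong Exponential Time Hypothesis (SETH), no algorithm achieves a smaller exponent. The bound holds on ordinary pixel grids, for every fixed positive smoothness weight, and for images with $O(n)$ levels per channel. It covers:

(i) the gray-scale Chan-Vese model, which needs essentially quadratic time even for a single row of pixels,

(ii) the Chan-Vese model with any fixed number of channels, and

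(iii) data terms given by smooth Bregman divergences, such as Gaussian models with unknown variances.

The proof constructs images whose energy, as a function of the region parameters, has a prescribed shape. It also shows, unconditionally, that the gray-scale model can have $n^{2-o(1)}$ local minima. For the 4-neighbor boundary length this exponent is sharp.

## 1. Introduction

The model of Chan and Vese [10] splits an image $I$ into two regions and describes each by one intensity. On a grid $\Omega$ of $n$ pixels, it asks for a labeling $\theta:\Omega\to\{0,1\}$ and two values $\mu_0,\mu_1$ minimizing

$$\lambda J(\theta)+\sum_{x\in\Omega}|I(x)-\mu_{\theta(x)}|^2, \tag{1}$$

where $J$ measures boundary length. For known $\mu_0,\mu_1$ this is one minimum cut problem. For $\lambda=0$ and a gray-scale image it is solved by sorting. This paper is about the cost of having both unknown values and a positive weight.

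Trying all pairs $(\mu_0,\mu_1)$ on a grid of spacing $1/n$ gives the minimum to within $O(1/n)$ using $O(n^2)$ cuts. Strandmark, Kahl and Overgaard [18] showed that all pairs with the same difference $\mu_1-\mu_0$ are handled by one Rudin-Osher-Fatemi (ROF) problem. This leaves $O(n)$ convex problems and about $n^2$ time. They search the remaining dimension by branch and bound, and report that the energy is often very flat in this dimension.

One may hope to remove the last dimension as well. Our main result is that, under SETH, no algorithm reaches accuracy $1/n$ in time $O(n^{2-\eta})$ for any $\eta>0$, on images with $O(n)$ gray levels. With $d$ channels the exponent is $d+1$, which again is what the reduction of [18] achieves.

The idea is as follows. A small isolated patch changes its label when the parameters cross a hyperplane. In gray scale, the direction of the hyperplane is set by the patch's ratio of perimeter to area, and its position by the patch's intensity. Many patches of one shape therefore contribute an almost arbitrary concave function of one linear form. We use finitely many shapes to cancel the smooth part of the energy, making it flat on a small window. Further shapes then write a satisfiability instance into that window.

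**Related work.** For fixed parameters, the continuous problem was made convex in [9]. The link between ROF problems and nested binary problems is found in [8, 12]; see also [6]. Global methods for (1) include search over all pairs of levels [11] and branch and bound [15, 18]. Convex relaxations in a lifted space were proposed in [3, 5].

The hardness results we know of concern other problems: Mumford-Shah regularization of general inverse problems [1], and segmentation with histogram models, where the number of parameters is unbounded [19]. Parametric cut problems can have exponentially many optimal cuts [2, 7], but those examples use specially designed graphs and capacities. We know of no earlier superlinear lower bound for (1).

Several of our tools are classical. Dual fields certifying total variation are standard, as in [8]. So is the decomposition of polynomials into ridge functions [16]. The encoding of truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [17].

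## 2. Parametric Two-Phase Problems

The domain $\Omega$ is either a row of $n$ pixels or a $\sqrt n\times\sqrt n$ square. The smoothness term is

$$J(\theta)=\sum_u\ \sum_{x,\,x+u\in\Omega}\omega_u\,|\theta(x+u)-\theta(x)|. \tag{2}$$

On a row, $u=1$ and $\omega_u>0$. On a square, $u$ ranges over $(1,0),(0,1),(1,-1)$. The first two weights are positive and the third is nonnegative. Pairs lying within an outermost row or column of the square may have other fixed nonnegative weights, which play no role below.

The weights $(1,1,0)$ give the 4-neighbor length. The isotropic discretization used in [18] is also included, because for binary $\theta_0,\theta_1,\theta_2$,

$$\sqrt{(\theta_1-\theta_0)^2+(\theta_2-\theta_0)^2}=\tfrac{|\theta_1-\theta_0|+|\theta_2-\theta_0|}{\sqrt2}+\big(1-\tfrac1{\sqrt2}\big)|\theta_1-\theta_2|.$$

Let $\varphi$ be a $C^\infty$ function with positive definite Hessian on an open convex set $\mathcal M\subset\mathbf R^d$. Its Bregman divergence is

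$$D(a,a')=\varphi(a)-\varphi(a')-\langle\nabla\varphi(a'),a-a'\rangle .$$

Images take values in a fixed compact box $X\subset\mathcal M$ with nonempty interior. An image is *quantized* if its values lie in $X\cap\frac1n\mathbf Z^d$. For $\mu=(\mu_0,\mu_1)\in\mathcal M^2$, put

$$E(\theta,\mu)=\lambda J(\theta)+\sum_x D(I(x),\mu_{\theta(x)}),\qquad V(\mu)=\min_\theta E(\theta,\mu),$$

and $E^*=\min_\mu V(\mu)$. For fixed $\theta$ the region means are optimal. Problem (1) is the case $\varphi(a)=|a|^2$, $X=[0,1]^d$.

A *model* is a fixed choice of $d,\varphi,X$, the kind of domain, the weights, and $\lambda>0$. We assume that $\lambda$ and the weights are algebraic. We also assume that $\varphi$ and each of its derivatives can be evaluated at rational points in time polynomial in the number of input and output bits. Throughout, $k=d+1$, and $\tilde O$ hides powers of $\log n$.

SETH [13] states that there is no $\eta>0$ such that, for every $\ell$, satisfiability of $\ell$-CNF formulas with $N$ variables can be decided in time $O(2^{(1-\eta)N})$.

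**Theorem 2.1.** *Fix a model and a rational $\alpha\in(1/k,1]$, and consider quantized images.*

*(a) A pair $(\theta,\mu)$ of energy at most $E^*+n^{1-2\alpha}$ can be found in time $n^{1+\alpha d+o(1)}$.*

*(b) Under SETH, there is no $\eta>0$ for which $E^*$ can be computed to within $n^{1-2\alpha}$ in time $O(n^{\alpha(d+1)-\eta})$.*

*In particular, under SETH the optimal exponent for accuracy $1/n$ is $d+1$.*

Part (a) is the reduction of [18] combined with a uniform grid and known flow algorithms. Part (b) is proved in Sections 3 and 4.

**Remark 2.2.** Part (b) applies in particular to exact minimization. With $\alpha=1$ it excludes every method that takes $n^{d-\eta}$ steps of cost $n^{1+o(1)}$, whichever cut or ROF problems those steps solve.

### 2.1. The Upper Bound

Let $\psi(a)=\langle\nabla\varphi(a),a\rangle-\varphi(a)$ and define

$$\beta=\nabla\varphi(\mu_1)-\nabla\varphi(\mu_0),\qquad \nu=\psi(\mu_1)-\psi(\mu_0).$$

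Then

$$D(a,\mu_1)-D(a,\mu_0)=\nu-\langle\beta,a\rangle, \tag{3}$$

so the best labelings for $\mu$ are the minimizers of

$$\lambda J(\theta)+\sum_x\theta(x)\big(\nu-\langle\beta,I(x)\rangle\big). \tag{4}$$

For fixed $\beta$, this is the one-parameter family that [18] solves with a single ROF problem.

*Proof of Theorem 2.1(a).* Let $(\theta^*,\mu^*)$ be optimal, with $\mu^*\in X^2$ and region sizes $n_0,n_1$. Then
$$E(\theta^*,\mu)-E^*=n_0D(\mu_0^*,\mu_0)+n_1D(\mu_1^*,\mu_1).$$
Let $c$ be a small constant. Moving $\mu_1^*$ by $O(cn^{-\alpha})$ puts $\beta$ on a grid of spacing $cn^{-\alpha}$, and costs $O(c^2n^{1-2\alpha})$. It therefore suffices to try $O(n^{\alpha d})$ values of $\beta$.

For each of them, round $\nu$ and the coefficients of (4) to multiples of $cn^{-2}$. This changes (4) by $O(c/n)$. The smallest minimizers for the $O(n^2)$ values of $\nu$ are nested. Bisection on $\nu$ finds all of them in $O(\log n)$ rounds, each consisting of cut problems of total size $O(n)$ [8, 12]. Cuts with polynomially bounded integer capacities take almost linear time [4]. Running sums give the region means and energies of the nested labelings in time $\tilde O(n)$, and we return the best one. □

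## 3. Images with a Prescribed Energy

Move the origin of the intensity space to a rational interior point of $X$. We work near

$$\mu^\circ=(0,\delta e_1),$$

where $\delta>0$ is a small constant chosen in Lemma 3.2. Let $b$ denote the first coordinate of $\beta$, and mark values at $\mu^\circ$ by a circle. Taking $a=0$ and $a=\delta e_1$ in (3) gives

$$0<\nu^\circ<\delta b^\circ. \tag{5}$$

Put $\kappa=2\omega_1$ on a row and $\kappa=\frac43\sum_u\omega_u$ on a square. We replace $(\nu,\beta)$ by the coordinates

$$z=(z_0,\dots,z_d)=\frac{(\lambda\kappa,\ \nu,\ -\beta_2,\dots,-\beta_d)}{b}-\frac{(\lambda\kappa,\ \nu^\circ,\ -\beta^\circ_2,\dots,-\beta^\circ_d)}{b^\circ}.$$

Since $\lambda>0$, this is a smooth change of variables on $\{b>0\}$.

**Theorem 3.1.** *Fix a model and a rational $\gamma\in(0,\frac12)$. There is $\delta>0$ such that the following holds for every constant $C_0\ge1$ and all large $n=16R^2$, $R\in\mathbf N$. Let $W=\lceil(\log n)^{C_0}\rceil$ and*

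$$H(z)=\sum_{r\in\mathcal V}h_r(\langle v_r,z\rangle),\qquad|\mathcal V|\le W,$$

*where*

*(H1) $v_r=(1,w_r,v_{r2},\dots,v_{rd})\in\mathbf Z^k$ and $\max(1,|v_{r2}|,\dots,|v_{rd}|)\log n\le w_r\le W$;*

*(H2) $h_r$ is $C^1$ and piecewise $C^2$, with $h_r(0)=h_r'(0)=0$ and $|h_r''|\le W^{-4}$.*

*Then there are a quantized image and a number $E^\circ\ge E^*$ with these properties.*

*(i) If $V(\mu)\le E^\circ+1$, the optimal labelings for $\mu$ are nonconstant. After possibly exchanging $\mu_0$ and $\mu_1$, we have $|\mu-\mu^\circ|=\tilde O(n^{-\gamma/2})$ and*
$$V(\mu)\ge E^\circ+b\,nH(z)-\tilde O(1/n).$$

*(ii) Every $z$ with $\|z\|_\infty\le n^{-\gamma}$ is the coordinate vector of some $\mu$ with $|\mu-\mu^\circ|=O(n^{-\gamma})$ and*
$$V(\mu)\le E^\circ+b\,nH(z)+\tilde O(1/n).$$

*(iii) If $h_r,h_r'$ can be evaluated to $O(\log n)$ bits in time $\tilde O(1)$, then the image, and $E^\circ$ to within $1/n$, can be computed in time $\tilde O(n)$.*

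The proof occupies the rest of this section.

### 3.1. Canceling the Smooth Part

Suppose that a labeling has region means $\mu^\circ$ and gives label 1 to a fraction $\pi$ of the pixels. Using $\mu$ instead of $\mu^\circ$ then costs $n\Delta_\pi(\mu)$, where

$$\Delta_\pi(\mu)=(1-\pi)D(\mu_0^\circ,\mu_0)+\pi D(\mu_1^\circ,\mu_1).$$

Our $\pi$ will be close to $3/16$. Put $\Phi_i=\nabla^2\varphi(\mu_i^\circ)$ and $y_i=\Phi_i(\mu_i-\mu_i^\circ)$. To first order,

$$\nu-\nu^\circ=\delta\langle e_1,y_1\rangle,\qquad\beta-\beta^\circ=y_1-y_0. \tag{6}$$

Hence $\mu\mapsto z$ is a submersion at $\mu^\circ$, where $\Delta_\pi$ has a nondegenerate minimum of value zero. Define

$$G_\pi(z)=\min\{\Delta_\pi(\mu)/b:\ z(\mu)=z\},$$

with $\mu$ restricted to a small fixed neighborhood of $\mu^\circ$. By the implicit function theorem, for $(\pi,z)$ near $(3/16,0)$ the minimizer is smooth in $(\pi,z)$ and lies within $O(|z|)$ of $\mu^\circ$. Let $T_\pi$ be the Taylor polynomial of $G_\pi$ at $0$ of degree $t=\lceil4/\gamma\rceil$. It has no constant or linear term.

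A *type* is a pair $(w,a)$, with $w$ a nonzero integer and $a\in\mathbf R^d$, such that

$$\lambda\kappa/w+\nu^\circ-\langle\beta^\circ,a\rangle=0. \tag{7}$$

It will describe patches of size $|w|$ and mean intensity near $a$. For a type, and all $\mu$ with $b>0$,

$$\lambda\kappa/w+\nu-\langle\beta,a\rangle=b\,L(z),\qquad L(z)=\frac{z_0}{w}+z_1+\sum_{j\ge2}a_jz_j. \tag{8}$$

**Lemma 3.2.** *There are a rational $\delta>0$, a finite family of types $(w_r,a_r)_{r\in\mathcal F}$, and constants $c,C>0$ such that:*

*(a) The segment $[0,\delta e_1]$ and the segments $\{a_r+se_1:|s|\le\lambda\kappa/(|w_r|b^\circ)\}$ lie in the interior of $X$.*

*(b) If $|\pi-3/16|\le c$ and $S$ is a quadratic form with coefficients of modulus at most $c$, then*
$$T_\pi-S=\sum_{r\in\mathcal F}P_r(L_r),\qquad P_r(s)=\sum_{j=2}^tc_{rj}s^j,\quad c_{r2}\ge c,\quad|c_{rj}|\le C.$$

*Proof.* Define

$$Q_\delta(\nu',\beta')=\min\Big\{\tfrac{13}{32}\,y_0^T\Phi_0^{-1}y_0+\tfrac3{32}\,y_1^T\Phi_1^{-1}y_1:\ \langle e_1,y_1\rangle=\nu',\ y_1-y_0=\beta'\Big\}.$$

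This quadratic form is positive definite and continuous in $\delta$, including at $\delta=0$. For $\delta>0$, take the linearizations of $(\nu-\nu^\circ)/\delta$ and $\beta-\beta^\circ$ as linear coordinates $(\nu',\beta')$ on $z$-space. By (6), the quadratic part of $T_{3/16}$ is then $Q_\delta/b^\circ$. By (8), a type with $a=\delta\tau$ has $L=(\delta/b^\circ)(\nu'-\langle\beta',\tau\rangle)$.

Completing the square gives
$$Q_0=c_0\big[(\nu'-\langle\beta',\bar\tau\rangle)^2+\beta'^TY\beta'\big]$$
with $c_0>0$ and $Y$ positive definite. Let $\{\tau_r\}$ be an invertible affine image of $\{0,\dots,t\}^d$ whose uniform distribution has mean $\bar\tau$ and covariance $Y$. Then:

1. No nonzero polynomial of degree at most $t$ vanishes at all $\tau_r$. By duality, for each $j\le t$ the powers $(\nu'-\langle\beta',\tau_r\rangle)^j$ span the homogeneous polynomials of degree $j$.
2. $Q_0$ is a combination of the squares $(\nu'-\langle\beta',\tau_r\rangle)^2$ with all coefficients positive.

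Property 1 is open. Since the squares span all quadratic forms, property 2 also survives small changes of the points and of $Q_0$. We may thus assume that the $\tau_r$ are rational and that
$$\zeta_r=\langle\Phi_0e_1,\tau_r\rangle-\tfrac12\langle\Phi_0e_1,e_1\rangle\ne0 .$$

Taylor expansion gives $\langle\beta^\circ,\delta\tau_r\rangle-\nu^\circ=\delta^2\zeta_r+O(\delta^3)$ and $b^\circ=\Theta(\delta)$. Let $w_r$ be an integer nearest to $\lambda\kappa/(\delta^2\zeta_r)$, so that $\lambda\kappa/w_r=\delta^2\zeta_r+O(\delta^4)$. Changing the first coordinate of $\tau_r$ by $O(\delta)$ makes $(w_r,\delta\tau_r)$ satisfy (7).

Now fix $\delta$ small. All points in (a) have norm $O(\delta)$, so (a) holds. Properties 1 and 2 hold for the changed points and $Q_\delta$. This gives (b) for $\pi=3/16$ and $S=0$. A fixed right inverse of the linear map $(c_{rj})\mapsto\sum c_{rj}L_r^j$ extends it to nearby $\pi$ and $S$. □

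Each $r\in\mathcal V$ also defines a type. Take $w_r$ from (H1), put $a_{rj}=v_{rj}/w_r$ for $j\ge2$, and determine $a_{r1}$ by (7). Then

$$L_r(z)=\langle v_r,z\rangle/w_r,\qquad a_r=(\nu^\circ/b^\circ)e_1+O(1/\log n). \tag{9}$$

From now on $r$ ranges over the disjoint union of $\mathcal F$ and $\mathcal V$. For large $n$, all $|w_r|\le W$.

### 3.2. Patches and a Dual Field

On a row, let $\Sigma_w$ be an interval of $w$ pixels. On a square, let it be the hexagon

$$\Sigma_w=\{(i,j):0\le i,j\le2w-1,\ \ w-1\le i+j\le3w-2\}.$$

The hexagon is 4-connected and has $3w^2$ pixels. In each of the three directions $u$ it meets $2w$ lines, in intervals of between $w$ and $2w$ pixels.

Let $\Sigma$ be a central region of $3n/16$ pixels: an interval on a row, or a copy of $\Sigma_R$ on a square. Put $q=\lceil n^{1-\gamma}\log n\rceil$. For each $r$, place $2q$ copies $B_{ri}$, $-q<i\le q$, of $\Sigma_{|w_r|}$. These are the *patches*, and $A_r$ denotes their area. All other pixels are *background*.

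Each patch is centered in its own cell of side $4W$. The cell lies outside $\Sigma$ if $w_r>0$ and inside $\Sigma$ if $w_r<0$. There is room, because order $n/W^2$ disjoint cells of each kind are available and only $\tilde O(n^{1-\gamma})$ are needed.

Call $\theta$ *regular* if it equals $\mathbf 1_\Sigma$ on the background and is constant on every patch.

**Lemma 3.3.** *We can write $J(\theta)=\sum_xg(x)\theta(x)+\Lambda(\theta)$ for all binary $\theta$, where:*

*(a) $\Lambda(\theta)=0$ if $\theta$ is regular. In general, $\Lambda(\theta)$ is at least $c'/W$ times the number of patches on which $\theta$ is nonconstant, for a constant $c'>0$.*

*(b) $g=O(1/W)$ on the background.*

*(c) On $B_{ri}$, the mean of $g$ is $\kappa/w_r$, and $|g-\kappa/w_r|\le\kappa/|w_r|$.*

*Proof.* Let $\bar\theta$ be $\mathbf 1_\Sigma$ with the labels of all patches reversed. Define a field $\xi$ on pairs $(x,x+u)$ as follows. Where $\bar\theta$ jumps, put $\xi=\bar\theta(x+u)-\bar\theta(x)$. On pairs with one end outside $\Omega$, put $\xi=0$. Between these pairs, interpolate linearly along each line. Set

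$$g(x)=\sum_u\omega_u\big(\xi(x-u,x)-\xi(x,x+u)\big).$$

Write $\nabla\theta=\theta(x+u)-\theta(x)$. Summation by parts gives $\Lambda(\theta)=\sum\omega_u(|\nabla\theta|-\xi\nabla\theta)$, and every term is nonnegative. Every jump of a regular labeling is a jump of $\bar\theta$ with the same sign, so it contributes zero. On pairs inside a patch, $|\xi|\le1-1/W$. Since patches are connected through pairs of positive weight, (a) follows.

On a line containing a jump of $\bar\theta$, every run of background pixels delimited by jumps or by the border has length at least $W$. On other lines $\xi=0$. This gives (b).

A line meeting $B_{ri}$ in $j$ pixels contributes $2\omega_u\operatorname{sign}(w_r)/j$ to $g$ at each of them. Summing over lines gives the mean $\kappa/w_r$. Since $j\ge|w_r|$, we also have $0\le g\operatorname{sign}(w_r)\le3\kappa/(2|w_r|)$. This gives (c). □

Let $\theta^\circ$ be the regular labeling that gives $B_{ri}$ label 1 exactly when $i\ge1$. Let $\pi$ be its fraction of ones. Then $\pi=3/16+o(1)$. Note that $\pi$ is fixed before any intensity is chosen.

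### 3.3. Choosing the Intensities

For $r\in\mathcal V$ put $f_r(s)=s^2/W^2-h_r(w_rs)$. By (H1) and (H2), $W^{-2}\le f_r''\le3W^{-2}$.

Apply Lemma 3.2(b) to $S=\sum_{r\in\mathcal V}L_r^2/W^2$, whose coefficients are $O(1/W)$. For $r\in\mathcal F$, let $f_r=P_r$ on a fixed interval around $0$ on which $P_r''\ge c$. Continue $f_r$ outside this interval by its second-order Taylor polynomials at the endpoints.

For all $r$ we now have $f_r(0)=f_r'(0)=0$ and $W^{-2}\le f_r''\le O(1)$. On a fixed neighborhood of $z=0$,

$$\sum_rf_r(L_r(z))=T_\pi(z)-H(z). \tag{10}$$

Let $F_r=nf_r$, with convex conjugate $F_r^*$. Define

$$s_{ri}=\frac{F_r^*(iA_r)-F_r^*((i-1)A_r)}{A_r},\qquad\hat F_r(s)=\max_{j\in\mathbf Z,\ |j|\le q}\big(jA_rs-F_r^*(jA_r)\big).$$

Both $F_r^*$ and its derivative vanish at $0$, and $c''/n\le(F_r^*)''\le W^2/n$ for a constant $c''>0$. Consequently

$$s_{r,i+1}-s_{ri}\ge c''/n,\qquad|s_{ri}|=\tilde O(n^{-\gamma}), \tag{11}$$

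and

$$\hat F_r\le F_r\ \text{ everywhere},\qquad\hat F_r(s)\ge F_r(s)-\frac{A_r^2W^2}{8n}\ \text{ if }|F_r'(s)|\le qA_r. \tag{12}$$

For the last inequality, take $jA_r$ nearest to $F_r'(s)$.

Define a real-valued image on the patches by

$$\tilde I(x)=a_r+s_{ri}e_1+\frac{\lambda}{b^\circ}\Big(g(x)-\frac\kappa{w_r}\Big)e_1,\qquad x\in B_{ri}. \tag{13}$$

On the background part of $\{\theta^\circ=j\}$, let $\tilde I$ be the constant that makes the mean over all of $\{\theta^\circ=j\}$ equal to $\mu_j^\circ$. This constant is $\mu_j^\circ+\tilde O(n^{-\gamma})$. By (5), (9), (11) and Lemmas 3.2(a) and 3.3(c), all values lie in a fixed compact subset of the interior of $X$ when $n$ is large.

To quantize, list the pixels type by type, with the patches of each type in order of increasing $i$. List the two background regions last, one after the other. Round each channel along this list, carrying the rounding error to the next pixel. The resulting image $I$ satisfies

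$$\Big|\sum_{x\in U}\big(I(x)-\tilde I(x)\big)\Big|=O(1/n)\quad\text{for every interval $U$ of the list.} \tag{14}$$

Finally, put $E^\circ=E(\theta^\circ,\mu^\circ)$.

### 3.4. Evaluating the Energy

*Proof of Theorem 3.1.*

**Step 1: locating the parameters.** We have $J(\theta^\circ)=O(\sqrt n)+\tilde O(n^{1-\gamma})$. In $E^\circ$, each patch pixel costs $O(1)$ and each background pixel costs $\tilde O(n^{-2\gamma})$. Hence $E^\circ=\tilde O(n^{1-\gamma})$.

The function $D(a,\cdot)$ increases along rays from $a$. By compactness, $D(a,a')$ is therefore at least a positive constant times $\min(1,|a-a'|^2)$, for $a\in X$ and $a'\in\mathcal M$.

Suppose that $E(\theta,\mu)\le E^\circ+1$. Each of the two background regions has $\Theta(n)$ pixels, so it contains a pixel whose data cost is $\tilde O(n^{-\gamma})$. Thus each of $\mu_0^\circ,\mu_1^\circ$ is within $\tilde O(n^{-\gamma/2})$ of a value used by $\theta$. Since $\mu_0^\circ\ne\mu_1^\circ$, both labels are used. After possibly exchanging the labels,

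$$|\mu-\mu^\circ|=\tilde O(n^{-\gamma/2}). \tag{15}$$

Steps 2 and 3 apply to every $\mu$ satisfying (15).

**Step 2: a regular labeling is optimal.** By (3) and Lemma 3.3,

$$E(\theta,\mu)=\sum_xD(I(x),\mu_0)+\lambda\Lambda(\theta)+\sum_x\rho(x)\theta(x),\qquad\rho=\lambda g+\nu-\langle\beta,I\rangle.$$

On the background outside $\Sigma$, $\rho=\nu^\circ+o(1)>0$. On the background inside $\Sigma$, $\rho=\nu^\circ-\delta b^\circ+o(1)<0$. On $B_{ri}$, equations (7) and (13) give
$$\lambda g+\nu^\circ-\langle\beta^\circ,\tilde I\rangle=-b^\circ s_{ri},$$
so $\sum_{B_{ri}}|\rho|=\tilde O(n^{-\gamma/2})$. For large $n$ this is less than $\lambda c'/W$.

Given any $\theta$, reset it to $\mathbf 1_\Sigma$ on the background and on every patch where it is nonconstant. The result is regular, and by Lemma 3.3(a) its energy is no larger.

**Step 3: summing over the patches.** Put $\rho_{ri}=\sum_{x\in B_{ri}}\rho(x)$. By Step 2,

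$$V(\mu)-E(\theta^\circ,\mu)=\sum_r\Big(\sum_i\min(0,\rho_{ri})-\sum_{i\ge1}\rho_{ri}\Big). \tag{16}$$

With $\tilde I$ in place of $I$, equation (8) shows that $\rho_{ri}$ becomes
$$\tilde\rho_{ri}=bA_r\big(L_r(z)-s_{ri}\big).$$
These numbers decrease with $i$. For them, the bracket in (16) equals

$$\min_{|j|\le q}\Big(\sum_{i>j}\tilde\rho_{ri}-\sum_{i>0}\tilde\rho_{ri}\Big)=-b\max_{|j|\le q}\big(jA_rL_r-F_r^*(jA_r)\big)=-b\hat F_r(L_r).$$

By (14), rounding changes any sum of consecutive $\tilde\rho_{ri}$ by $O(1/n)$. By (11), consecutive $\tilde\rho_{ri}$ differ by at least a constant times $1/n$. So only $O(1)$ of them change sign, and those have size $O(1/n)$. Rounding therefore changes each bracket by $O(1/n)$.

Each region of $\theta^\circ$ is a union of $O(W)$ intervals of the list. Apply (14) to the identity
$$D(a,\mu_j)-D(a,\mu_j^\circ)=D(\mu_j^\circ,\mu_j)+\langle\nabla\varphi(\mu_j^\circ)-\nabla\varphi(\mu_j),\,a-\mu_j^\circ\rangle,$$
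summed over the two regions. This gives $E(\theta^\circ,\mu)=E^\circ+n\Delta_\pi(\mu)+\tilde O(1/n)$. Altogether,

$$V(\mu)=E^\circ+n\Delta_\pi(\mu)-b\sum_r\hat F_r(L_r(z))+\tilde O(1/n). \tag{17}$$

**Step 4: the two inequalities.** By (10), (15) and the choice of $t$,

$$nG_\pi(z)-\sum_rF_r(L_r(z))=nH(z)+O(n|z|^{t+1})=nH(z)+O(1/n). \tag{18}$$

Since $\Delta_\pi(\mu)\ge bG_\pi(z)$ and $\hat F_r\le F_r$, equations (17) and (18) give (i).

For (ii), take the $\mu$ that attains $G_\pi(z)$. Here $|F_r'(L_r(z))|=O(n^{1-\gamma})\le q$. By (12), $\hat F_r(L_r)\ge F_r(L_r)-\tilde O(1/n)$, and (ii) follows.

**Step 5: computation.** The number $\delta$ and the types in $\mathcal F$ do not depend on $n$, and their forms $L_r$ are rational. By implicit differentiation, the coefficients of $T_\pi$ are fixed rational functions of $\pi$, $\lambda\kappa$ and finitely many derivatives of $\varphi$ at $0$ and $\delta e_1$. The $c_{rj}$ can be taken to be fixed rational affine functions of the coefficients of $T_\pi-S$.

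Each value $F_r^*(iA_r)$ is found to $O(\log n)$ bits by bisection on $F_r'$. Thus all of $\tilde I$ can be computed to within $n^{-2}$ in time $\tilde O(n)$, and this precision preserves (14). Evaluating $E^\circ$ also takes time $\tilde O(n)$. This proves (iii). □

## 4. Obtaining the Lower Bound

### 4.1. From Clauses to Congruences

A *constraint* on $y=(y_0,\dots,y_d)\in\mathbf Z^k$ has the form $\langle v,y\rangle\notin Z$. Here $v\in\mathbf Z^k$ has first coordinate 1, and $Z$ is a union of residue classes modulo an integer $M$.

**Lemma 4.1.** *Fix $\ell$ and $c$. Given an $\ell$-CNF formula with $N$ variables and at most $cN$ clauses, one can compute in polynomial time an integer $K=2^{(1+o(1))N/k}$ and $N^{O(1)}$ systems of at most $cN$ constraints each. All moduli divide $K$ and are $N^{O(1)}$. The formula is satisfiable if and only if one of the systems has a solution.*

*Proof.* Let $\sigma=\lceil2\log_2N\rceil$ and $m=\lceil N/(k\sigma)\rceil$. For large $N$ there are distinct primes $p_1,\dots,p_m$ between $2^\sigma$ and $2^{\sigma+1}$. Let $K$ be their product.

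Divide the variables into $km$ blocks of at most $\sigma$ variables, arranged in rows $0,\dots,d$ and columns $1,\dots,m$. Call a clause *bad* if it uses two blocks of one column. If the rows are given independent random cyclic shifts, a clause is bad with probability at most $\ell^2/m$. Trying all $m^k$ shifts, we find an arrangement with $O(N/m)=O(\log N)$ bad clauses.

Enumerate the assignments to the variables of the bad clauses. Discard those that falsify a clause, and simplify the formula under each of the others. This gives $N^{O(1)}$ formulas without bad clauses.

A vector $y$ encodes an assignment as follows. Block $(0,i)$ is read from the low bits of $y_0\bmod p_i$. For $j\ge1$, block $(j,i)$ is read from the low bits of $(y_0+y_j)\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded.

Given a clause, let $M$ be the product of the at most $\ell$ primes whose columns it uses. For each such prime $p_i$ and each $j\ge1$, require $v_j\equiv1\pmod{p_i}$ if the clause uses block $(j,i)$, and $v_j\equiv0\pmod{p_i}$ otherwise. Then $\langle v,y\rangle\bmod p_i$ encodes the one block of column $i$ that the clause uses. So $\langle v,y\rangle\bmod M$ determines the truth value of the clause. Let $Z$ consist of the falsifying classes. □

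### 4.2. From Congruences to Images

Let $\chi(s)=(1-4s^2)^2$ for $|s|\le\frac12$, and $\chi(s)=0$ otherwise. This function is $C^1$, with $|\chi''|\le32$.

Suppose that a system from Lemma 4.1 is given, together with a large $n$ such that $\log n=\Theta(N)$. We introduce two kinds of penalty.

1. For each constraint, reduce $v_1,\dots,v_d$ modulo $M$ and add $M\lceil\log n\rceil$ to $v_1$. This leaves the constraint unchanged. Its penalty is $\Pi_r(s)=\sum_{j\in Z}\chi(s-j)$.
2. Take the vector $(1,\lceil\log n\rceil,0,\dots,0)$ and the $d$ vectors obtained from it by adding 1 to one of its last $d$ coordinates. Each has the penalty $\Pi_r(s)=\sum_{j\in\mathbf Z}\chi(s-j-\frac12)$. This vanishes on $\mathbf Z$ and is at least $4\operatorname{dist}(s,\mathbf Z)^2$.

For a large enough $C_0$ there are at most $W$ vectors $v_r$, and they satisfy (H1). Put $\Pi(y)=\sum_r\Pi_r(\langle v_r,y\rangle)$ for $y\in\mathbf R^k$. Then $0\le\Pi\le W$, and $\Pi$ vanishes at every solution of the system.

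**Lemma 4.2.** *If $\Pi(y)<W^{-6}$, then the system has a solution $y'\in\mathbf Z^k$ with $\|y-y'\|_\infty\le W^{-2}$.*

*Proof.* The $k$ linear forms of the second kind are within $W^{-3}/2$ of integers at $y$. Taking differences, $y_1,\dots,y_d$ are within $W^{-3}$ of integers. It follows that $y_0$ is within $W^{-2}$ of an integer. Let $y'$ be the nearest integer vector. Then $|\langle v_r,y-y'\rangle|\le kW^{-2}\le\frac14$ for all $r$. If $y'$ violated a constraint, we would have $\Pi(y)\ge\chi(\frac14)=\frac9{16}$, a contradiction. □

For any scale $\varepsilon>0$, the functions

$$h_r(s)=\frac{\varepsilon^2}{32W^4}\big(\Pi_r(s/\varepsilon)-\Pi_r(0)\big)$$

satisfy (H2). With these,

$$nH(z)=\Gamma W^6\big(\Pi(z/\varepsilon)-\Pi(0)\big),\qquad\Gamma=\frac{n\varepsilon^2}{32W^{10}}. \tag{19}$$

*Proof of Theorem 2.1(b).* Suppose that such an algorithm exists. We may assume that $\eta$ is rational and $\eta<\alpha k-1$. Put $\gamma=\eta/(4k)$, so that $\gamma<\alpha/4$.

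Let an $\ell$-CNF formula with $N$ variables be given. The sparsification lemma [14] writes it, in time $2^{\gamma N}N^{O(1)}$, as a disjunction of at most $2^{\gamma N}$ $\ell$-CNF formulas on the same variables, each with at most $c(\ell,\gamma)N$ clauses. Apply Lemma 4.1 to each of them.

For each resulting system, let $n$ be the least number of the form $16R^2$ with $n^{\alpha-2\gamma}\ge K$. Put $\varepsilon=n^{\gamma-\alpha}$ and construct the image of Theorem 3.1 for (19). Up to logarithmic factors $\Gamma$ equals $n^{1-2\alpha+2\gamma}$, so both $n^{1-2\alpha}$ and $\tilde O(1/n)$ are $o(\Gamma)$. Define

$$E_{\rm th}=E^\circ-b^\circ\Gamma W^6\Pi(0).$$

In parts (i) and (ii) of Theorem 3.1 we have $b-b^\circ=\tilde O(n^{-\gamma/2})$. Hence $(b-b^\circ)\Gamma W^6\Pi(0)=o(\Gamma)$.

If the system has a solution, it has one with $y\in\{0,\dots,K-1\}^k$. Then $\|\varepsilon y\|_\infty\le n^{-\gamma}$, and part (ii) gives
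$$E^*\le E_{\rm th}+o(\Gamma).$$
If it has none, then $\Pi\ge W^{-6}$ everywhere by Lemma 4.2. Since $E^*\le E^\circ$, part (i) applies to a global minimizer and gives
$$E^*\ge E_{\rm th}+b^\circ\Gamma-o(\Gamma).$$
The assumed algorithm therefore decides whether the system has a solution.

Including the construction of the image, this takes time $O(n^{\alpha k-\eta})$, where $n=O(K^{1/(\alpha-2\gamma)})$. Now

$$\frac{\alpha k-\eta}{k(\alpha-2\gamma)}=\frac{\alpha-4\gamma}{\alpha-2\gamma}\le1-2\gamma .$$

So each system takes time $2^{(1-2\gamma+o(1))N}$, and the original formula is decided in time $2^{(1-\gamma+o(1))N}$. Since $\gamma$ does not depend on $\ell$, this contradicts SETH. □

**Remark 4.3.** The bound also holds for the continuous Chan-Vese problem with Euclidean boundary length, on $(0,n)\times(0,1)$, for images constant on unit squares. Given a continuous labeling $\theta$, sample it at the points $(i+s,y)$, $0\le i<n$, with $(s,y)$ uniform in $(0,1)^2$. The expected discrete data term equals the continuous one. By slicing, the expected number of jumps is at most $\int|\nabla\theta|$. Conversely, every discrete labeling is a continuous one of the same energy. The minimum therefore equals that of a row of $n$ pixels.

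## 5. Local Minima

Call a local minimum $\mu$ of $V$ *proper* if $\mu_0\ne\mu_1$ and some optimal labeling $\theta$ for $\mu$ is nonconstant. Such a $\mu$ is also a local minimum of $E(\theta,\cdot)$, so it consists of the region means of $\theta$. Alternating minimization can therefore stop there. The next result does not use SETH.

**Corollary 5.1.** *For every model, every $\eta>0$ and all large $n=16R^2$, some quantized image has at least $n^{d+1-\eta}$ proper local minima. For the gray-scale Chan-Vese model with the 4-neighbor length, every image has $O(n^2)$ of them.*

*Proof.* Choose a rational $\gamma\in(0,\frac12)$ with $2\gamma k\le\eta$. Use (19) with $\varepsilon=n^{\gamma-1}$ and only the penalties of the second kind. Let $\mathcal B$ be a small fixed closed ball around $\mu^\circ$ on which $b>0$. Exchanging $\mu_0$ and $\mu_1$ reverses the sign of $b$, so no exchange occurs in Theorem 3.1(i) for $\mu\in\mathcal B$.

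For each $y\in\mathbf Z^k$ with $\|y\|_\infty\le n^{1-2\gamma}$, minimize $V$ over the compact set
$$\{\mu\in\mathcal B:\|z(\mu)/\varepsilon-y\|_\infty\le\tfrac12\}.$$
By part (ii), the minimum is at most $E^\circ+\tilde O(1/n)$. By part (i), a minimizer lies in the interior of $\mathcal B$, has nonconstant optimal labelings, and satisfies $\Pi(z/\varepsilon)<W^{-6}$. Lemma 4.2 then gives $\|z/\varepsilon-y\|_\infty\le W^{-2}$. The minimizer is thus interior to the set, and is a proper local minimum. Different $y$ give different minima, and there are at least $n^{(1-2\gamma)k}$ choices of $y$.

For the upper bound, assume by symmetry that $\mu_1>\mu_0$. By (4), an optimal $\theta$ maximizes $\sum\theta I$ among all labelings with the same length and area. These two integers therefore determine the region means, and each takes $O(n)$ values. □

## 6. Gaussian Distributions

The last model considered in [18] has two zero-mean Gaussian regions with unknown variances $\sigma_0^2,\sigma_1^2$. Up to a constant, its data term is $\log\sigma+I^2/(2\sigma^2)$. For $\varphi(a)=-\frac12\log a$,

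$$D(I^2,\sigma^2)=\log\sigma+\frac{I^2}{2\sigma^2}-\log|I|-\frac12,$$

and the last two terms do not depend on the unknowns.

Restrict the intensities to multiples of $1/n$ in $[\frac12,1]$. Their squares lie in $X=[\frac14,1]$ and have gaps $O(1/n)$, which is all that the rounding in (14) requires. Theorem 2.1 therefore applies with $d=1$. Accuracy $1/n$ is attainable in time $n^{2+o(1)}$, and under SETH it is not attainable in time $O(n^{2-\eta})$.

## 7. Conclusion

Thresholding a convex problem removes one dimension from the search over region parameters. Under SETH, at accuracy $1/n$, no method improves on the resulting worst-case exponent. This paper has established two things:

1. On a small window of parameters, the energy of a two-phase model can be made to follow a prescribed sum of ridge functions with small second derivatives. This yields $n^{d+1-o(1)}$ local minima unconditionally.
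2. Under SETH, the optimal exponent for minimizing the energy to within $1/n$ is $d+1$. It is 2 for gray-scale images and 4 for color images.

The hard images have order $n$ levels per channel, so the theorem makes no claim about a fixed bit depth. For the coarser accuracies $\alpha<1$, the two bounds of Theorem 2.1 differ by a factor $n^{1-\alpha}$.
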